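\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\sse}{\subseteq}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Sale}{\mathrm{Sale}}

\title{Combinatorial Auctions with Restricted Complements,\\ without Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complements between goods make it hard to auction them efficiently. Abraham, Babaioff, Dughmi and Roughgarden showed that small complements are manageable: if every valuation is a nonnegatively weighted hypergraph of constant rank~$r$ on $m$ goods, then a polynomial-time, truthful-in-expectation mechanism approximates the optimal welfare within $O(\log^r m)$. Their proof solves an exponential-size linear program and applies the Lavi--Swamy decomposition to its solution.

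For the same valuations, we give short proofs of this theorem and of its algorithmic companion.
\begin{enumerate}
\item Posting prices that double after each purchase, mixed with a second-price auction, gives a polynomial-time, truthful-in-expectation mechanism with ratio $3(\lceil\log_2 m\rceil+1)^r$.
\item A deterministic local search, which ignores incentives, gives an $r$-approximation in polynomial time.
\end{enumerate}
The only outside result we use is that minimum cuts can be computed in polynomial time.
\end{abstract}

\section{Introduction}

A \emph{combinatorial auction} divides a set $M$ of $m$ goods among $n$ players. Player~$i$ has a private value $v_i(S)$ for each bundle $S\sse M$. An \emph{allocation} is a list of disjoint bundles $S_1,\ldots,S_n$, and its \emph{welfare} is $\sum_i v_i(S_i)$. We write $\OPT$ for the largest welfare of an allocation.

Goods are often worth more together than apart. Abraham, Babaioff, Dughmi and Roughgarden~\cite{ABDR} studied valuations in which each such synergy involves few goods. A \emph{hypergraph-$r$ valuation} is given by a list $E$ of nonempty subsets of $M$ of size at most $r$, called \emph{edges}, with weights $w_e\ge 0$:
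\begin{equation}\label{eq:def}
v(S)=\sum_{e\in E\,:\,e\sse S} w_e .
\end{equation}
We treat the weight of a single good as that of an edge of size one. The list is given explicitly, and weights are rational numbers written in binary.

Two theorems in~\cite{ABDR} give guarantees for this entire class: a truthful-in-expectation $O(\log^r m)$-approximation, and an $r$-approximation without incentive constraints. The proof of the first draws on several substantial results. It answers demand queries by general supermodular maximization, and uses them to solve a configuration linear program by the ellipsoid method. It then needs an algorithmic bound on the integrality gap of that program, so that the Lavi--Swamy decomposition~\cite{LS05} can turn the fractional optimum into a lottery. Truthfulness comes from VCG payments over a range of such lotteries. This paper shows that all of these steps can be dropped.

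\subsection{Our Results}

Both results are for players with hypergraph-$r$ valuations.
\begin{enumerate}
\item Our main result is a simpler proof of the truthful guarantee~\cite[Theorem~5.2]{ABDR}, with the explicit ratio $3(\lceil\log_2 m\rceil+1)^r$ (Theorem~\ref{t:main}). The mechanism computes at most $2n$ minimum cuts.

The proof rests on two facts about a price that doubles whenever it is paid. It soon exceeds every player's value, so each good has few buyers. And it rises by exactly the amount paid, so revenue makes up for the utility that high prices take away. Truthfulness holds because no player influences the prices it faces.

\item We also reprove the $r$-approximation~\cite[Theorem~4.1]{ABDR}, by a deterministic local search in place of a linear program and randomized rounding (Theorem~\ref{t:wm}).
\end{enumerate}
Our mechanism differs from that of~\cite{ABDR}. We do not claim that it is maximal-in-distributional-range, the property through which they establish truthfulness. We also do not revisit their approximation scheme for the special case of subgraphs of a known excluded-minor graph.

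\subsection{Related Work}

Feige et al.~\cite{FFI} enlarged the hypergraph model to maxima of hypergraph-$r$ valuations. Given demand oracles, they obtain an $(r+1)$-approximation without incentive constraints by rounding the configuration linear program. Posted-price mechanisms for that class achieve ratio $O(r)$ when valuations are drawn independently from known distributions~\cite{FGL,DFKL}; here there is no prior. Without a prior, Rubinstein and Singla~\cite{RS26} recently reached ratio $O(\log\log m)$ for XOS valuations, which have no complements. We know of no earlier proof of either of our two theorems that avoids linear programming.

The ingredients of our proofs come from earlier work, and our contribution is to combine them. Closest to our mechanism are the exponentially increasing prices of Bartal, Gonen and Nisan~\cite{BGN} for multi-unit auctions, and the ``overselling'' algorithm of Krysta and V\"ocking~\cite{KV}. Lemma~\ref{l:sale} is a version of their analysis, which we prove in full. Taking a player's price scale from the other players' bids also goes back to~\cite{BGN}. Mixing in a second-price auction for all the goods is a device of Dobzinski, Nisan and Schapira~\cite{DNS06}. Proxy valuations, and the lottery that settles conflicts good by good, come from Feige~\cite{F06} and Dobzinski, Fu and Kleinberg~\cite{DFK}; they are the part of the construction in~\cite{ABDR} that we keep. The minimum cut in Proposition~\ref{p:demand} is the classical one of Rhys~\cite{Rhys} and Balinski~\cite{Bal}.

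In our local search, players take demanded bundles from their current owners, as in the XOS algorithm of~\cite{DNS05}. The prices are the balanced prices of D\"utting et al.~\cite{DFKL}, and the analysis resembles that of the expansion moves of Boykov, Veksler and Zabih~\cite{BVZ}.

\section{Mechanism Design Preliminaries}

A \emph{mechanism} receives a reported hypergraph valuation from each player and outputs an allocation and payments, possibly at random. A player's \emph{utility} is its true value for the goods it receives, less its payment. The mechanism is \emph{truthful in expectation} if, whatever the others report, each player maximizes its expected utility by reporting its true valuation. It is an \emph{$\alpha$-approximation} if truthful reports always yield expected welfare at least $\OPT/\alpha$.

The \emph{second-price auction} for $M$ gives all goods to a player $i$ with the highest reported $v_i(M)$ and charges it $\max_{k\ne i}v_k(M)$. (An empty maximum is $0$.) This auction is truthful: each player in effect accepts or declines $M$ at a price set by the others.

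For prices $p_j\ge0$ on the goods, we write $p(S)=\sum_{j\in S}p_j$.

\section{A Truthful Approximation Mechanism}

Section~\ref{ss:demand} shows how to find a player's favorite bundle at given prices. Section~\ref{ss:main} builds the mechanism from this one operation.

\subsection{Demand Oracles and Minimum Cuts}\label{ss:demand}

\begin{proposition}\label{p:demand}
For a hypergraph valuation $v$ and nonnegative prices $p$, one minimum cut computation finds a bundle $S$ maximizing $v(S)-p(S)$.
\end{proposition}

\begin{proof}
Form a network with a source, a sink, and a node for each edge and each good. Add an arc of capacity $w_e$ from the source to each $e$, an arc of infinite capacity from $e$ to each $j\in e$, and an arc of capacity $p_j$ from each $j$ to the sink. Among the cuts whose source side contains exactly the goods $S$, a cheapest one puts $e$ on the source side if and only if $e\sse S$. Its capacity is $v(M)-v(S)+p(S)$.
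\end{proof}

Fix a deterministic minimum cut algorithm. The \emph{demand} of $v$ at $p$ is the bundle it finds, except that we take $\emptyset$ when the maximum is zero. Thus a nonempty demand $S$ satisfies $p(S)<v(S)$.

\subsection{The Mechanism and Its Analysis}\label{ss:main}

\begin{theorem}\label{t:main}
Let $B=\lceil\log_2 m\rceil+1$. For players with hypergraph-$r$ valuations, there is a polynomial-time, truthful-in-expectation mechanism that is a $3B^r$-approximation. For constant $r$, this ratio is $O(\log^r m)$.
\end{theorem}

We will sell each good to as many as $B$ players, each of whom receives it with probability $1/B$. If the goods of $S$ arrive independently with this probability, their expected value to player~$i$ is the \emph{proxy valuation}
\begin{equation}\label{eq:proxy}
u_i(S)=\sum_{e\in E_i\,:\,e\sse S} \frac{w_{ie}}{B^{|e|}} ,
\end{equation}
where $E_i$ and $w_{ie}$ are the edges and weights of $v_i$. This is again a hypergraph valuation, and $v_i/B^r\le u_i\le v_i$.

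For $\lambda\ge0$, let $\Sale(\lambda)$ be the following process, in which supply is unlimited.
\begin{quote}
Every good starts at price $\lambda/m$. For $i=1,\ldots,n$ in turn, player~$i$ buys the demand of $u_i$ at the current prices, and then the price of each good it bought is doubled.
\end{quote}

\begin{lemma}\label{l:sale}
Let $L=\max_i u_i(M)$, and let $T_1,\ldots,T_n$ be the bundles bought in $\Sale(L)$. Then
\begin{enumerate}
\item[(a)] each good lies in at most $B-1$ of the bundles $T_i$;
\item[(b)] $\sum_i u_i(T_i)\ge \OPT/B^r-L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The $k$th buyer of a good pays $2^{k-1}L/m$ for it, and pays strictly less than $L$ for its whole bundle. Hence $L>0$ and $2^{k-1}<m$, so $k\le\lceil\log_2 m\rceil$.

(b) Let $\pi_i$ be the amount player~$i$ pays, and let $q$ be the final prices. The prices initially sum to $L$, and each purchase raises their sum by the amount paid. So $\sum_i\pi_i=q(M)-L$. Let $O_1,\ldots,O_n$ be an optimal allocation. Prices never fall, so player~$i$ could have bought $O_i$ for at most $q(O_i)$, and therefore
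\[
u_i(T_i)-\pi_i\ \ge\ u_i(O_i)-q(O_i).
\]
Summing over $i$, and using that the $O_i$ are disjoint, gives
\[
\sum_i u_i(T_i)\ \ge\ \sum_i u_i(O_i)-q(M)+\bigl(q(M)-L\bigr)\ \ge\ \frac{\OPT}{B^r}-L. \qedhere
\]
\end{proof}

We cannot simply run $\Sale(L)$, since a player might misreport to lower $L$. The mechanism, shown in Figure~\ref{f:mech}, therefore computes this maximum separately for each player, leaving that player out. This changes the bundle of at most one player. A second-price auction covers the resulting loss, together with the loss of $L$ in the lemma.

\begin{figure}[ht]
\hrule\medskip
\textbf{Input}: reported hypergraph valuations $v_1,\ldots,v_n$, with proxies $u_1,\ldots,u_n$ as in~\eqref{eq:proxy}.
\begin{enumerate}
\item With probability $2/3$, run the second-price auction for $M$ and stop.
\item Otherwise, for each player $i$, simulate $\Sale(L_i)$, where $L_i=\max_{k\ne i}u_k(M)$. Let $S_i$ be the bundle that $i$ buys in this simulation, and charge $i$ what it pays there.
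\item Independently for each good $j$, draw $b$ uniformly from $\{1,\ldots,B\}$. Give $j$ to the $b$th of the players with $j\in S_i$. If there are fewer than $b$ of them, leave $j$ unallocated.
\end{enumerate}
\caption{\textsf{The price-doubling mechanism.}\label{f:mech}}
\medskip\hrule
\end{figure}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Consider any reports, with $L$ and $T_i$ as in Lemma~\ref{l:sale}. Choose a player $t$ with $u_t(M)=L$. Every $i\ne t$ has $L_i=L$, and hence $S_i=T_i$. By Lemma~\ref{l:sale}(a), each good lies in at most $B$ of the bundles $S_i$. So, whatever the reports, step~3 gives player~$i$ each good of $S_i$ independently with probability exactly $1/B$.

\emph{Truthfulness.} The coin in step~1 ignores the reports and the second-price auction is truthful, so it suffices to consider steps~2 and~3. The prices $p$ that player~$i$ meets in $\Sale(L_i)$ depend only on the other players' reports. If its own report leads to the bundle $S$, then its expected utility is $u_i(S)-p(S)$, where $u_i$ is the proxy of its true valuation. A truthful report selects a bundle maximizing this expression.

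\emph{Approximation.} With truthful reports, the second-price auction has welfare $\max_i v_i(M)\ge L$. By Lemma~\ref{l:sale}(b) and $u_t(T_t)\le L$, steps~2 and~3 have expected welfare
\[
\sum_i u_i(S_i)\ \ge\ \sum_{i\ne t}u_i(T_i)\ \ge\ \frac{\OPT}{B^r}-2L .
\]
The expected welfare of the mechanism is therefore at least
\[
\frac23\,L+\frac13\Bigl(\frac{\OPT}{B^r}-2L\Bigr)=\frac{\OPT}{3B^r}.
\]

\emph{Running time.} The $L_i$ take at most two values, so two simulations suffice, each with $n$ minimum cuts. Every price has the form $2^kL_i/m$ with $k\le n$, so all capacities have polynomial bit length.\footnote{To use only a bounded number of fair coin flips, round $B$ up to a power of two and replace $2/3$ by $3/4$. The same proof gives ratio $4B^r$ for the new $B$.}
\end{proof}

Payments are nonnegative. A truthful player also has nonnegative expected utility, since buying nothing is among its options in both branches.

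\section{Approximate Welfare Maximization by Local Search}

When incentives are set aside, Proposition~\ref{p:demand} also yields a ratio that does not depend on $m$.

\begin{theorem}\label{t:wm}
Given hypergraph-$r$ valuations, an allocation with welfare at least $\OPT/r$ can be found deterministically in polynomial time.
\end{theorem}

Clear denominators so that all weights are integers. Edges of different players are regarded as distinct. In an allocation $S_1,\ldots,S_n$, call an edge $e\in E_i$ \emph{satisfied} if $e\sse S_i$. The welfare is then the total weight of the satisfied edges. The algorithm appears in Figure~\ref{f:wm}.

\begin{figure}[ht]
\hrule\medskip
\textbf{Input}: hypergraph-$r$ valuations $v_1,\ldots,v_n$ with integer weights. Let $U=\sum_i v_i(M)$.

\smallskip
Start with the empty allocation, and repeat $n\lceil\log_2(U+1)\rceil$ times:
\begin{enumerate}
\item Set the price $p_j$ of each good $j$ to the total weight of the satisfied edges containing $j$.
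\item Find a player $i$ and a bundle $T$ maximizing $v_i(T)-p(T)$.
\item Move all goods of $T$ to player $i$, leaving the other goods where they are.
\end{enumerate}
\caption{\textsf{The local search algorithm.}\label{f:wm}}
\medskip\hrule
\end{figure}

\begin{proof}[Proof of Theorem~\ref{t:wm}]
The number of rounds is polynomial in the input length, and each takes $n$ minimum cuts. Consider a round that starts with welfare $W$, and let $g=v_i(T)-p(T)\ge0$ be the maximum in step~2. Each satisfied edge contributes to at most $r$ prices, so $p(M)\le rW$. Comparing with the bundles of an optimal allocation $O_1,\ldots,O_n$ gives
\[
ng\ \ge\ \sum_k\bigl(v_k(O_k)-p(O_k)\bigr)\ \ge\ \OPT-rW .
\]
The satisfied edges disjoint from $T$ have weight at least $W-p(T)$, and they remain satisfied. After the move, the edges of player~$i$ inside $T$ are satisfied as well, and they add $v_i(T)$. So the new welfare is at least $W+g$.

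Thus a round replaces the gap $D=\OPT-rW$ by at most $D-g\le(1-1/n)D$. Initially $D=\OPT\le U$. Since $(1-1/n)^n\le1/2$, the final gap is at most $U/(U+1)<1$. It is an integer, so it is at most~$0$.
\end{proof}

\end{document}
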